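\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\hol{\mathrm{Hol}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Phase Retrieval of Vector-Valued Holomorphic Functions]{Phase Retrieval of Vector-Valued Holomorphic Functions on Segments and Circles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For all $p,q\ge1$, we characterize the families of concurrent segments, and the finite families of concentric circles, on which the equality $\|f\|=\|g\|$ forces holomorphic maps $f$ into $\C^p$ and $g$ into $\C^q$ to agree up to a linear isometry. The case $p=q=1$ contains two theorems of Perez. For $p=q=d$, any $2d$ concentric circles suffice in the Nevanlinna class, and $2d-1$ never do. A scalar function is always determined among maps of arbitrary dimension if and only if three of the radii are in geometric progression. The criterion for circles also holds for parallel lines in a half-plane.
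\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one measures the intensity $|f|^2$ of an unknown function on some set, and asks whether this determines $f$ up to a constant phase. An account of the subject and of its applications is given in the survey \cite{GKR}. When a signal is an incoherent mixture of several modes, the measured intensity is a sum $\|f\|^2=|f_1|^2+\dots+|f_p|^2$, and one can hope to recover $f=(f_1,\dots,f_p)$ only up to a linear isometry. The number of modes need not be known in advance, so it is natural to let a competing solution $g$ have a different number $q$ of components.

For scalar holomorphic functions, two curves are often enough. Jaming \cite{Ja} proved this for entire functions of finite order and two lines whose angle is not in $\pi\mathbb Q$, and Jaming, Kellay and Perez \cite{JKP} for the Hardy space and two such diameters of the disc. Mallat and Waldspurger \cite{MW} used two parallel lines in a half-plane, and Pohl, Li and Boche \cite{PLB} used two concentric circles for Hardy functions with no singular factor. Perez \cite{Pe} then obtained the theorem on two segments for all holomorphic functions on a domain, and the theorem on two circles for the whole Nevanlinna class. The closest later work is that of Chalendar and Partington \cite{CP}, who treated $C^1$ curves, sequences of points, and all configurations of two circles in the disc, including tangent ones. For entire functions on families of lines, see Wellershoff \cite{We} and Liehr \cite{Li}. All these results concern $p=q=1$, where one can compare the zeros of $f$ and $g$ or study $f/g$. Neither tool is available for vector-valued maps. Vector-valued phase retrieval in other settings is studied in \cite{CCS}, and related questions on Hermitian polynomials and concentric spheres arise in CR geometry \cite{ALN,DL}.

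Our first purpose is to extend the theorem of Perez on segments to all $p$ and $q$, with a necessary and sufficient condition on the directions. It turns out that the least number of segments that can give uniqueness is
\[
\nu=\min\{p+q,\ 2p+1,\ 2q+1\},
\]
and that the directions $0,\alpha,\dots,(\nu-1)\alpha$ work for every $\alpha\notin\pi\mathbb Q$.

Our second and main purpose is to do the same for the theorem of Perez on circles. We reduce uniqueness on $N$ concentric circles to an equivalent condition on $N$ vectors of $\C^{p+q}$. If $p=q=d$, uniqueness holds exactly when $N\ge2d$, whatever the radii. If $p\ne q$, the arithmetic of the radii can matter, which does not happen in the scalar problem. For example, the modulus of a scalar function on the circles of radii $\frac14,\frac12,1$ determines it among Nevanlinna maps into $\C^q$ for every $q$, while the radii $\frac13,\frac12,1$ give uniqueness only for $q\le2$. The harder part is to construct counterexamples whenever the condition allows them. We also prove the criterion for parallel lines in a half-plane, which extends the tangential case of \cite{CP}. We claim no novelty for $p=q=1$.

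Section 2 fixes the notation and states the theorems. Section 3 contains the proofs and the explicit counts just mentioned.

\section{Preliminaries and Statement of Results}

\subsection{The Nevanlinna Class and Hermitian Forms}

We write $\D$ for the unit disc, $\T$ for the unit circle and $\C_+=\{\re z>0\}$. The Nevanlinna classes $\mathcal N$ and $\mathcal N(\C_+)$ are the algebras of holomorphic functions on $\D$, respectively $\C_+$, that are quotients of bounded holomorphic functions. A nonzero function in either class has finite nonzero nontangential limits almost everywhere on the boundary \cite[Chapter 2]{Du}. Boundary values are always understood in this sense.

Hermitian forms are linear in the first variable. We denote by $\C^{p,q}$ the space $\C^{p+q}$ with the form of signature $(p,q)$
\[
[x,y]=\sum_{i\le p}x_i\overline{y_i}-\sum_{i>p}x_i\overline{y_i}.
\]
Throughout, $p,q\ge1$ are integers and $\nu=\min\{p+q,2p+1,2q+1\}$. Let $\Omega$ be a domain, $f\in\hol(\Omega)^p$ and $g\in\hol(\Omega)^q$. We write $f\sim g$ if $g=Uf$ for a linear isometry $U$ from the span of $f(\Omega)$ onto the span of $g(\Omega)$. If $p=q$, then $U$ extends to a unitary matrix, and if $p=1$, then $g$ is $f$ times a constant unit vector. Two families of vectors differ by an isometry exactly when they have the same inner products. Hence $f\sim g$ if and only if
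\[
K(z,w)=\langle f(z),f(w)\rangle-\langle g(z),g(w)\rangle
\]
vanishes identically.

Suppose that $K\not\equiv0$. Let $h$ be a column whose entries form a basis of the span of all components of $f$ and $g$, and write $f=Ah$, $g=Bh$. Then $K(z,w)=h(w)^*(A^*A-B^*B)h(z)$. The matrix $A^*A-B^*B$ is nonpositive on $\ker A$ and nonnegative on $\ker B$, so it has $p'\le p$ positive and $q'\le q$ negative eigenvalues. Diagonalizing it gives the standard decomposition (see \cite{DA})
\begin{equation}\label{eq:normal}
K(z,w)=[F(z),F(w)],\qquad F:\Omega\to\C^{p',q'},\quad p'+q'\ge1,
\end{equation}
where the components of $F$ are \emph{linearly independent} linear combinations of those of $f$ and $g$.

\subsection{Statement of Results}

Call a trigonometric polynomial $T(\theta)=\sum_l c_le^{il\theta}$ \emph{$\nu$-sparse} if at most $\nu$ of the $c_l$ are nonzero and their indices $l\in\mathbb Z$ all have the same parity. Such polynomials are the only obstruction for segments.

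\begin{theorem}\label{thm:seg}
Let $\Omega$ be a domain, $a\in\Omega$ and $\Theta\subset\R$. For $\theta\in\Theta$, let $I_\theta\subset\Omega$ be a segment of positive length and direction $e^{i\theta}$ that contains $a$. The following are equivalent.
\begin{enumerate}
\item[(i)] If $f\in\hol(\Omega)^p$, $g\in\hol(\Omega)^q$ and $\|f\|=\|g\|$ on every $I_\theta$, then $f\sim g$.
\item[(ii)] No nonzero real-valued $\nu$-sparse trigonometric polynomial vanishes on $\Theta$.
\end{enumerate}
Under \textup{(ii)}, each $I_\theta$ in \textup{(i)} may be replaced by any sequence $z_j\to a$ in $\Omega\setminus\{a\}$ such that $(z_j-a)/|z_j-a|$ tends to $e^{i\theta}$ or to $-e^{i\theta}$.
\end{theorem}

For $p=q=1$ the polynomials in (ii) are the functions $c\cos(n\theta+\beta)$. For $\Theta=\{0,\alpha\}$ the condition becomes $\alpha\notin\pi\mathbb Q$, and we recover the first theorem of \cite{Pe}.

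We turn to circles. Let $R=\{r_1<\dots<r_N\}\subset(0,1]$, $N\ge1$. We say that $R$ is \emph{$(p,q)$-flexible} if $N<p+q$ and there are linearly independent vectors $v_1,\dots,v_N\in\C^{p,q}$ such that
\begin{equation}\label{eq:flex}
[v_i,v_k]=0\quad\text{whenever}\quad\sqrt{r_ir_k}\in R.
\end{equation}
The case $i=k$ is included, so that $[v_i,v_i]=0$ for all $i$.

\begin{theorem}\label{thm:circ}
Let $R=\{r_1<\dots<r_N\}\subset(0,1]$.
\begin{enumerate}
\item[(a)] Suppose that $R$ is not $(p,q)$-flexible. Let $f\in\mathcal N^p$ and $g\in\mathcal N^q$ satisfy $\|f\|=\|g\|$ on an infinite subset of each circle $r_j\T$ with $r_j<1$ and, if $r_N=1$, on a subset of $\T$ of positive measure. Then $f\sim g$.
\item[(b)] Suppose that $R$ is $(p,q)$-flexible. Then there are polynomial maps $f:\C\to\C^p$ and $g:\C\to\C^q$ with $\|f\|=\|g\|$ on $r_1\T\cup\dots\cup r_N\T$ and $f\not\sim g$.
\end{enumerate}
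\end{theorem}

The second theorem of \cite{Pe} is the case $p=q=1$, $R=\{\rho,1\}$. Our last result concerns parallel lines in $\C_+$, which correspond under a M\"obius map to circles tangent to $\T$ at a common point. For $p=q=1$ and two lines, compare \cite{MW} and \cite[Theorem 2.13]{CP}.

\begin{theorem}\label{thm:lines}
Let $R$ be as above and let $\Lambda_j$ be the line $\re z=-\log r_j$. The following are equivalent.
\begin{enumerate}
\item[(i)] If $f\in\mathcal N(\C_+)^p$, $g\in\mathcal N(\C_+)^q$ and $\|f\|=\|g\|$ on a subset of positive length of each $\Lambda_j$, then $f\sim g$.
\item[(ii)] $R$ is not $(p,q)$-flexible.
\end{enumerate}
If \textup{(ii)} fails, there are bounded holomorphic maps $f\not\sim g$ with equal norms on the whole of every $\Lambda_j$.
\end{theorem}

\section{Proofs and Remarks}

We prove the three theorems in order and then work out the criteria in the main special cases.

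\subsection{Proof of Theorem \ref{thm:seg}}

We may take $a=0$. Assume (ii), and suppose that $\|f\|=\|g\|$ along sequences as in the statement but $K\not\equiv0$. We count eigenvalues on the first nonzero antidiagonal of the coefficient matrix of $K$, a device used in quantum tomography by Chen et al.\ \cite{Ch}.

Near the origin, $K(z,w)=\sum c_{jk}z^j\overline w^k$ with $c_{kj}=\overline{c_{jk}}$. Let $n$ be the least value of $j+k$ for which $c_{jk}\ne0$. Then
\[
K(te^{i\theta},te^{i\theta})=t^nT(\theta)+O(t^{n+1}),\qquad T(\theta)=\sum_{j+k=n}c_{jk}e^{i(j-k)\theta},
\]
uniformly in $\theta$. The polynomial $T$ is real and nonzero, and its frequencies have the parity of $n$, so $T(\theta+\pi)=(-1)^nT(\theta)$. Dividing by $t^n$ and passing to the limit along the given sequences, we see that $T$ vanishes on $\Theta$.

The matrix $(c_{jk})_{0\le j,k\le n}$ is the difference of the Gram matrices of the Taylor coefficients of $f$ and of $g$. It therefore has at most $p$ positive and at most $q$ negative eigenvalues. The same holds for the congruent matrices $(t^{j+k-n}c_{jk})$, $t>0$, and so for their limit as $t\to0$. This limit retains only the entries with $j+k=n$. Apart from zero rows and columns, it is a direct sum of $\kappa$ blocks $\left(\begin{smallmatrix}0&c\\ \overline c&0\end{smallmatrix}\right)$ with $c\ne0$ and of $\varepsilon\in\{0,1\}$ nonzero diagonal entries. Each block has one eigenvalue of each sign. Thus $\kappa\le\min\{p,q\}$ and $2\kappa+\varepsilon\le p+q$. So $T$ has $2\kappa+\varepsilon\le\nu$ nonzero coefficients, contrary to (ii). This proves the last assertion of the theorem, and with it (i).

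Conversely, let $T=\sum c_le^{il\theta}$ be real, nonzero and $\nu$-sparse, of degree $n$, and let it vanish on $\Theta$. By symmetry we may assume $p\le q$, and after a change of sign, $c_0\le0$. Let $\kappa$ be the number of $l>0$ with $c_l\ne0$. Put $\varepsilon=1$ if $c_0\ne0$ and $\varepsilon=0$ otherwise. From $2\kappa+\varepsilon\le\nu$ we get $\kappa\le p$ and $\kappa+\varepsilon\le q$. For each $l>0$ with $c_l\ne0$, give $f$ and $g$ the respective components
\[
\frac{c_lz^{(n+l)/2}+z^{(n-l)/2}}{\sqrt2}\qquad\text{and}\qquad\frac{c_lz^{(n+l)/2}-z^{(n-l)/2}}{\sqrt2}.
\]
If $c_0\ne0$, then $n$ is even and we give $g$ the further component $\sqrt{-c_0}\,z^{n/2}$. Let all remaining components be zero. Then $\|f(te^{i\theta})\|^2-\|g(te^{i\theta})\|^2=t^nT(\theta)$ for real $t$ and $\theta$. This vanishes on every $I_\theta$ but not identically, so (i) fails. \qed

\subsection{Proof of Theorem \ref{thm:circ}(a)}\label{sec:unique}

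Let $f$ and $g$ have equal norms on the given sets, and suppose that $K\not\equiv0$. We show that $R$ is $(p,q)$-flexible. Take $F$ as in \eqref{eq:normal} and put $m=p'+q'$.

If $r_j<1$, the function $z\mapsto K(z,r_j^2/\overline z)$ is holomorphic for $r_j^2<|z|<1$. It has infinitely many zeros on $r_j\T$, so it vanishes identically. Taking radial limits, and using the hypothesis on $\T$ if $r_N=1$, we find a set $E\subset\T$ of positive measure such that
\begin{equation}\label{eq:orth}
[F(s\zeta),F(t\zeta)]=0\qquad\text{for }\zeta\in E,\quad s,t\in(0,1],\quad\sqrt{st}\in R.
\end{equation}

Suppose that $m\le N$. By Lemma \ref{lem:disc} below, $F(r_1^2\zeta),\dots,F(r_m^2\zeta)$ is a basis of $\C^{p',q'}$ for almost every $\zeta$. For $\zeta\in E$, the vector $F(\zeta)$ is orthogonal to all these vectors by \eqref{eq:orth}. The form is nondegenerate, so $F=0$ almost everywhere on $E$, which is impossible. Hence $N<m\le p+q$.

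By the same lemma, there is $\zeta\in E$ for which the vectors $v_j=F(r_j\zeta)$, $1\le j\le N$, are linearly independent. They satisfy \eqref{eq:flex} by \eqref{eq:orth}, and $\C^{p',q'}$ is a coordinate subspace of $\C^{p,q}$. So $R$ is $(p,q)$-flexible. \qed

\begin{lemma}\label{lem:disc}
Let $F\in\mathcal N^m$ have linearly independent components, and let $s_1,\dots,s_n\in(0,1]$ be distinct, with $n\le m$. Then $F(s_1\zeta),\dots,F(s_n\zeta)$ are linearly independent for almost every $\zeta\in\T$.
\end{lemma}

\begin{proof}
Adding radii, we may assume $n=m$. After an invertible linear change of the components, $F_i(z)=z^{k_i}+O(z^{k_i+1})$ with $k_1<\dots<k_m$. Then
\[
\det\big(F_i(s_jz)\big)=z^{k_1+\dots+k_m}\big(\det(s_j^{k_i})+O(z)\big).
\]
By Descartes' rule of signs, a nonzero real polynomial with at most $m$ terms has at most $m-1$ positive roots, so $\det(s_j^{k_i})\ne0$. The left-hand side is thus a nonzero element of $\mathcal N$, and its boundary values are nonzero almost everywhere.
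\end{proof}

\subsection{Proof of Theorem \ref{thm:circ}(b)}

Now let $m=p+q$, so that $m>N$. It suffices to find a Hermitian form $[\cdot,\cdot]$ of signature $(p,q)$ on $\C^m$ and a rational map $F$ into $\C^m$ such that $[F,F]$ vanishes on every $r_j\T$ but not identically. Indeed, after identifying the space with $\C^{p,q}$ and multiplying $F$ by a common denominator, we obtain the required pair $(f,g)$.

We shall prescribe $F$ approximately on finitely many circles, correct these data by the implicit function theorem, and extend them by successive reflections.

\medskip
\noindent\emph{Step 1: constant data.}
Let $S_0$ be the smallest set that contains $R$ and contains $r_j^2/s$ whenever $s\in S_0$ and $r_j<s$. Since then $r_j^2/s<r_j$, the indices $j$ decrease strictly along any chain of such operations. Hence $S_0$ is finite. Lemma \ref{lem:position} below provides a form of signature $(p,q)$ and vectors $v_s\in\C^m$, $s\in S_0$, any $m$ or fewer of which are linearly independent, with $[v_s,v_t]=0$ whenever $\sqrt{st}\in R$. Choose $0<s_0<\min S_0$ and a vector $v_{s_0}$ with $[v_{s_0},v_{s_0}]\ne0$, and put $S=S_0\cup\{s_0\}$. Then
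\begin{equation}\label{eq:const}
[v_s,v_{r_j^2/s}]=0\qquad(s\in S,\ r_j\le s).
\end{equation}
Choose a basis $b_1,\dots,b_m$ of $\C^m$ such that
\begin{equation}\label{eq:minor}
\det\big([b_i,v_{r_j^2/s}]\big)_{1\le i,j\le k}\ne0\qquad(s\in S,\ r_k\le s).
\end{equation}
This is possible because the functionals $[\cdot,v_{r_j^2/s}]$, $j\le k$, are independent, so that each of these finitely many determinants is a nonzero polynomial in $(b_1,\dots,b_m)$. From now on, coordinates refer to this basis.

\medskip
\noindent\emph{Step 2: a nonlinear equation.}
Let $\mathcal A$ be the Banach algebra of absolutely convergent Fourier series on $\T$, and let $\mathcal A_\R$ consist of its real-valued elements. Put $k(s)=\#\{j:r_j<s\}$. Let $X$ be the real Banach space of families
\[
x=(x_{s,i}),\qquad x_{s,i}\in\mathcal A,\quad s\in S,\quad k(s)<i\le m.
\]
Thus the entry $x_{s,i}$ is present exactly when $i>N$, or $i\le N$ and $s\le r_i$. Let $x^0\in X$ be the family of constants $x^0_{s,i}=(v_s)_i$.

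For $x$ near $x^0$, define $V_s=V_s(x)\in\mathcal A^m$ by induction on increasing $s\in S$. The coordinates of $V_s$ of index $i>k(s)$ are the $x_{s,i}$. Its first $k(s)$ coordinates are determined by the linear system
\begin{equation}\label{eq:V}
[V_s(\zeta),V_{r_j^2/s}(\zeta)]=0\qquad(\zeta\in\T,\ 1\le j\le k(s)),
\end{equation}
in which $r_j^2/s<s$. By \eqref{eq:const} and \eqref{eq:minor}, at $x=x^0$ the determinant of this system is a nonzero constant and its solution is $V_s=v_s$. Products, conjugation and inversion are real-smooth operations in $\mathcal A$. So Cramer's rule shows inductively that all $V_s$ are well defined and of class $C^1$ on a neighborhood $\mathcal U$ of $x^0$. We shrink $\mathcal U$ so that, for $x\in\mathcal U$ and $\zeta\in\T$,
\begin{equation}\label{eq:open}
\begin{gathered}
\det\big([b_i,V_{r_j^2/s}(\zeta)]\big)_{1\le i,j\le k}\ne0\qquad(s\in S,\ r_k\le s),\\
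[V_{s_0}(\zeta),V_{s_0}(\zeta)]\ne0.
\end{gathered}
\end{equation}
Define $\Phi:\mathcal U\to\mathcal A_\R^N$ by $\Phi_k(x)=[V_{r_k},V_{r_k}]$. By \eqref{eq:const}, $\Phi(x^0)=0$.

Let $w_k$ be the vector of $b_k+\operatorname{span}(b_1,\dots,b_{k-1})$ that is orthogonal to $v_{r_j^2/r_k}$ for all $j<k$. By \eqref{eq:minor} with $s=r_k$, this vector exists and is unique, and $a_k=[w_k,v_{r_k}]\ne0$. Suppose we add $h\in\mathcal A$ to the single entry $x^0_{r_k,k}$. Then $V_s$ is unchanged for $s<r_k$, and $V_{r_k}$ becomes $v_{r_k}+hw_k$. In this direction, the derivative of $\Phi_l$ is therefore $0$ for $l<k$, and that of $\Phi_k$ is $2\re(a_kh)$.

For $u\in\mathcal A_\R$ put $u^+(z)=\frac12\widehat u(0)+\sum_{n\ge1}\widehat u(n)z^n$, so that $2\re u^+=u$ on $\T$. Define a bounded real-linear operator $L:\mathcal A_\R^N\to X$ by
\[
(Lu)_{r_k,k}=u_k^+/a_k\qquad(1\le k\le N),
\]
all other entries being zero. Then $d\Phi(x^0)L$ is a triangular $N\times N$ matrix of bounded operators on $\mathcal A_\R$, with the identity on the diagonal. In particular it is invertible.

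\medskip
\noindent\emph{Step 3: a solution with meromorphic data.}
Let $X_0\subset X$ be the linear subspace of families of the form
\[
x_{s,i}(\zeta)=\varphi_i(s\zeta),
\]
where the functions $\varphi_1,\dots,\varphi_m$ are as follows. For $i>N$, $\varphi_i$ is a rational function with no pole on the circles $s\T$, $s\in S$. For $i\le N$, $\varphi_i$ is the sum of such a rational function and a power series that converges absolutely for $|z|\le r_i$.

The subspace $X_0$ is dense in $X$. To see this, it suffices to approximate families of trigonometric polynomials. For fixed $i$, such a family defines a holomorphic function near a union of disjoint closed annuli around the circles $s\T$, $s\in S$: take $x_{s,i}(z/s)$ near $s\T$ if that entry is present, and $0$ otherwise. By Runge's theorem this function is a uniform limit of rational functions on the annuli. By Cauchy's estimates, the restrictions to the circles converge in $\mathcal A$.

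The operator $L$ is a norm limit of bounded operators with range in $X_0$. Indeed, put
\[
(L_1u)_{s,k}(\zeta)=u_k^+(s\zeta/r_k)/a_k\qquad(k\le N,\ s\le r_k),
\]
and $(L_1u)_{s,i}=0$ for $i>N$. Then $L_1$ has range in $X_0$. The operator $L-L_1$ has nonzero entries only where $s<r_k$, so truncating the power series approximates it in norm by operators of finite rank. As $X_0$ is dense, these can in turn be approximated by operators of finite rank with range in $X_0$.

We may therefore fix a bounded operator $L_2:\mathcal A_\R^N\to X$ with range in $X_0$ such that $d\Phi(x^0)L_2$ is invertible. Apply the implicit function theorem to $(y,u)\mapsto\Phi(y+L_2u)$ at $(x^0,0)$. For every $y\in X$ close enough to $x^0$, it gives $u$ with $y+L_2u\in\mathcal U$ and $\Phi(y+L_2u)=0$. Taking $y\in X_0$, we obtain
\[
x\in X_0\cap\mathcal U\quad\text{with}\quad\Phi(x)=0.
\]
Fix this $x$, with its functions $\varphi_i$ and $V_s$.

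\medskip
\noindent\emph{Step 4: reflection.}
Let $\Delta_k=\{|z|\le r_k\}$ for $k\le N$, and let $\Delta_{N+1}$ be the Riemann sphere. By induction on $k$ we construct a map $F$ on $\Delta_k$, meromorphic in the interior and finite and continuous near the boundary, such that
\begin{equation}\label{eq:trace}
F(s\zeta)=V_s(\zeta)\qquad(\zeta\in\T,\ s\in S,\ s\T\subset\Delta_k).
\end{equation}
For $k=1$ we take $F=\sum_i\varphi_ib_i$. This satisfies \eqref{eq:trace} because $k(s)=0$ for $s\le r_1$.

Suppose that $F$ has been constructed on $\Delta_k$, where $k\le N$, and let $G=\{z\in\Delta_{k+1}:|z|\ge r_k\}$. For $z\in G$ and $j\le k$, the point $r_j^2/\overline z$ lies in $\Delta_k$. We look for
\[
\widetilde F=\sum_{i\le k}\widetilde F_ib_i+\sum_{i>k}\varphi_ib_i
\]
on $G$, with $\widetilde F_1,\dots,\widetilde F_k$ determined by the linear system
\begin{equation}\label{eq:reflect}
[\widetilde F(z),F(r_j^2/\overline z)]=0\qquad(1\le j\le k).
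\end{equation}
The functions $z\mapsto[b_i,F(r_j^2/\overline z)]$, and the $\varphi_i$ with $i>k$, are meromorphic in the interior of $G$. This includes the point $\infty$ when $k=N$. They are finite and continuous near each circle $s\T\subset G$ with $s\in S$, and in particular near $\partial G$. On these circles the determinant of the system does not vanish, by \eqref{eq:trace} and \eqref{eq:open}. So Cramer's rule defines a map $\widetilde F$ that is meromorphic in the interior of $G$, and finite and continuous near these circles.

On such a circle, $V_s(\zeta)$ has the same coordinates of index $i>k$ as $\widetilde F(s\zeta)$, and it also solves \eqref{eq:reflect} at $z=s\zeta$. For $s>r_k$ this is \eqref{eq:V}, since $k(s)=k$. For $s=r_k$, the equations with $j<k$ are \eqref{eq:V}, and the equation with $j=k$ is $\Phi_k(x)=0$. By uniqueness of the solution, $\widetilde F(s\zeta)=V_s(\zeta)$. In particular $\widetilde F=F$ on $r_k\T$, and Morera's theorem shows that $\widetilde F$ continues $F$ to $\Delta_{k+1}$. This completes the induction.

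The resulting map $F$ is meromorphic on the sphere, hence rational. By \eqref{eq:trace} and $\Phi(x)=0$, we have $[F,F]=0$ on every $r_k\T$. By \eqref{eq:open}, $[F,F]\ne0$ on $s_0\T$. \qed

\medskip
It remains to supply the vectors used in Step 1. We follow the idea of Lov\'asz, Saks and Schrijver \cite{LSS} of building an orthogonal representation of a graph one generic vector at a time.

\begin{lemma}\label{lem:position}
Let $R$ be $(p,q)$-flexible, let $m=p+q$, and let $S_0\supset R$ be a finite subset of $(0,\infty)$. There are a Hermitian form of signature $(p,q)$ on $\C^m$ and vectors $v_s\in\C^m$, $s\in S_0$, any $m$ or fewer of which are linearly independent, such that $[v_s,v_t]=0$ whenever $\sqrt{st}\in R$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the real vector space of Hermitian $m\times m$ matrices $H$ such that $H_{ik}=0$ whenever $i,k\le N$ and $\sqrt{r_ir_k}\in R$. Completing the vectors of \eqref{eq:flex} to a basis, we see that the matrices of signature $(p,q)$ form a nonempty open subset of $\mathcal H$.

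Given any $H\in\mathcal H$, put $[x,y]=y^*Hx$ and let $v_{r_j}$ be the $j$th standard basis vector. Treat the elements $s$ of $S_0\setminus R$ in a fixed order. Among the elements for which a vector has already been defined, let $t_1,\dots,t_k$ be those with $\sqrt{st_l}\in R$. Note that $k\le N\le m-1$. Form an $(m-1)\times m$ matrix from the rows $v_{t_1}^*H,\dots,v_{t_k}^*H$ and $m-1-k$ rows of free complex parameters, and let $v_s$ be the vector of its signed maximal minors. This vector is annihilated by every row, and it is nonzero if the rows are independent. As $s\notin R$, nothing is required of $[v_s,v_s]$. Thus all the required orthogonality relations hold, for every choice of $H$ and of the parameters.

Let $Q$ be the product of the Euclidean Gram determinants of all subfamilies of at most $m$ of the $v_s$. It is a real polynomial in $H\in\mathcal H$ and the real and imaginary parts of the parameters. It is enough to show that $Q\not\equiv0$, for then $Q$ is nonzero at some point where $H$ has signature $(p,q)$.

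Write
\[
(\xi-1)^{m-1-N}\prod_{j=1}^N(\xi-r_j^2)=\sum_{l=0}^{m-1}\gamma_l\xi^l.
\]
All roots are positive, so no $\gamma_l$ is zero and the form $\sum\gamma_lx_l\overline{y_l}$ is nondegenerate. Any $m$ or fewer of the vectors $u_s=(1,s,\dots,s^{m-1})$ are independent, and $u_s$ is orthogonal to $u_t$ for this form whenever $\sqrt{st}\in R$. Change coordinates so that $u_{r_j}$ becomes the $j$th standard basis vector. The form then has an invertible matrix $H_0\in\mathcal H$.

We claim that for $H=H_0$ the parameters can be chosen so that each $v_s$ is a nonzero multiple of $u_s$. If this holds for the earlier vectors, the rows $v_{t_l}^*H_0$ are independent and annihilate $u_s$. Choose the free rows so as to complete them to a basis of the annihilator of $u_s$. Then $v_s$ is a nonzero multiple of $u_s$, which proves the claim. For this choice, $Q\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lines}}

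If $R$ is $(p,q)$-flexible, compose the polynomial maps of Theorem \ref{thm:circ}(b) with $e^{-z}$. This gives the bounded counterexample.

Conversely, let $f$ and $g$ satisfy the hypotheses of (i) with $K\not\equiv0$, and take $F$ as in \eqref{eq:normal}. If $\sigma_j=-\log r_j>0$, then $K(z,2\sigma_j-\overline z)$ is holomorphic for $0<\re z<2\sigma_j$. It vanishes on a subset of positive length of $\Lambda_j$, and hence identically. So for all $y$ in a set of positive measure,
\[
[F(iy-\log s),F(iy-\log t)]=0\qquad\text{for }s,t\in(0,1],\quad\sqrt{st}\in R.
\]
This is the analogue of \eqref{eq:orth}. The two paragraphs that follow \eqref{eq:orth} now apply with $F(iy-\log s)$ in place of $F(s\zeta)$ and the next lemma in place of Lemma \ref{lem:disc}. They show that $R$ is $(p,q)$-flexible. \qed

\medskip
There is no Taylor expansion at infinity in $\C_+$. We use instead the classical factorization of a differential operator by Wronskians, combined with Rolle's theorem as in P\'olya \cite{Po}.

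\begin{lemma}\label{lem:half}
Let $F\in\mathcal N(\C_+)^m$ have linearly independent components, and let $t_1,\dots,t_n\ge0$ be distinct, with $n\le m$. Then $F(t_1+iy),\dots,F(t_n+iy)$ are linearly independent for almost every $y\in\R$.
\end{lemma}

\begin{proof}
We may assume that there are $m$ numbers $t_j$. Since $D(z)=\det(F_i(z+t_j))$ belongs to $\mathcal N(\C_+)$, it suffices to prove that $D\not\equiv0$. For this purpose we may multiply $F$ by a common denominator and then replace $z$ by $z+1$, so that $F$ and all its derivatives are bounded. The Wronskians $W_k$ of $F_1,\dots,F_k$ are then bounded and not identically zero. Put $W_0=1$ and
\[
\lambda_k=W_k'/W_k-W_{k-1}'/W_{k-1}\qquad(1\le k\le m).
\]
The monic differential operator of order $k$ that annihilates $F_1,\dots,F_k$ is $\phi\mapsto W(F_1,\dots,F_k,\phi)/W_k$, where $W$ denotes the Wronskian. By induction on $k$ it equals $(\partial-\lambda_k)\cdots(\partial-\lambda_1)$. Hence every $\phi_1$ in the span of the $F_i$ is the first component of a solution of the system
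\begin{equation}\label{eq:ode}
\phi_k'=\lambda_k\phi_k+\phi_{k+1}\quad(1\le k\le m),\qquad\phi_{m+1}=0.
\end{equation}

Let $\ell=1+\max t_j$. We claim that there is a sequence $x_n\to+\infty$ such that no $W_k$ vanishes on $[x_n,x_n+\ell]$, and each $\lambda_k(x_n+t)$ tends to a real constant $\tau_k$ uniformly for $t\in[0,\ell]$.

Write $W_k=B_ke^{-P_k}$, where $B_k$ is a Blaschke product and $\re P_k$ is bounded below. By the Herglotz representation, $P_k'(x)$ has a finite real limit as $x\to+\infty$. Moreover, for $x>0$,
\[
\left|\frac{B_k'(x)}{B_k(x)}\right|\le\beta(x):=\sum_a\frac{2\re a}{|x-a|\,|x+a|},
\]
where $a$ runs over the zeros of $W_1\cdots W_m$ with multiplicity. These zeros satisfy the Blaschke condition $\sum\re a/(1+|a|^2)<\infty$. So it is enough to make $\beta$ uniformly small on $[x_n,x_n+\ell]$.

The terms with $|x-a|\ge|x+a|/3$ contribute at most $6\sum\re a/(x^2+|a|^2)$, which tends to $0$ as $x\to\infty$ by dominated convergence. In each remaining term, $a$ lies in the disc with diameter $[x/2,2x]$, and the term is at most $2/|x-\re a|$. For $x\in[2^n,2^{n+2}]$ these zeros belong to
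\[
Z_n=\{a:\re a\ge2^{n-1},\ |a|\le2^{n+3}\}.
\]
Let $M_n$ be the number of zeros in $Z_n$. Each zero lies in at most five of the $Z_n$, so the Blaschke condition gives $\sum_{n\ge1} M_n2^{-n}<\infty$. Hence $nM_n2^{-n}\to0$ along a subsequence, to which we restrict $n$. The set $E_n$ of those $x\in[2^n,2^{n+1}]$ with $|x-\re a|\ge2\ell$ for all $a\in Z_n$ has measure at least $2^n-4\ell M_n\ge2^{n-1}$ for large $n$, and
\[
\int_{E_n}\sum_{a\in Z_n}\frac{dx}{|x-\re a|}=O(nM_n).
\]
So there is $x_n\in E_n$ with $\sum_{a\in Z_n}|x_n-\re a|^{-1}=O(nM_n2^{-n})$. For $x\in[x_n,x_n+\ell]$ and $a\in Z_n$ we have $|x-\re a|\ge|x_n-\re a|/2$. The claim follows.

Suppose now that $D\equiv0$. For each $n$, some nonzero $\phi_1$ in the span of the $F_i$ vanishes at $x_n+t_1,\dots,x_n+t_m$. Normalize the corresponding solution of \eqref{eq:ode} to be a unit vector at $x_n$, and pass to a subsequence along which these unit vectors converge. By continuous dependence on coefficients and initial data, the translated solutions converge on $[0,\ell]$ to a nonzero solution of \eqref{eq:ode} with $\tau_k$ in place of $\lambda_k$. Its first component $\phi$ is nonzero, satisfies $(\partial-\tau_m)\cdots(\partial-\tau_1)\phi=0$, and vanishes at $t_1,\dots,t_m$. As the $\tau_k$ are real, we may take $\phi$ real by passing to its real or imaginary part. But $(\partial-\tau)\phi=e^{\tau t}(e^{-\tau t}\phi)'$, so by Rolle's theorem and induction on $m$, a nonzero real solution has at most $m-1$ real zeros. This is a contradiction.
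\end{proof}

\subsection{Consequences}

We say that a family of segments or circles \emph{gives uniqueness} if equality of the norms on it implies $f\sim g$, in the setting of Theorem \ref{thm:seg} or \ref{thm:circ} respectively.

\begin{corollary}
Fewer than $\nu$ concurrent segments never give uniqueness. The $\nu$ directions $0,\alpha,\dots,(\nu-1)\alpha$ give uniqueness for every $\alpha\notin\pi\mathbb Q$, and so does almost every choice of $\nu$ directions.
\end{corollary}

\begin{proof}
If $N<\nu$, then $\prod_{j=1}^N\sin(\theta-\theta_j)$ is real, nonzero and $\nu$-sparse. On the other hand, condition (ii) of Theorem \ref{thm:seg} holds for $\{\theta_1,\dots,\theta_\nu\}$ if $\det(e^{il_k\theta_j})\ne0$ for all distinct integers $l_1,\dots,l_\nu$. For $\theta_j=(j-1)\alpha$ these are Vandermonde determinants in the distinct numbers $e^{il_k\alpha}$, so they are nonzero. In particular, each of these countably many determinants is a nonzero real-analytic function of $(\theta_1,\dots,\theta_\nu)$, and vanishes only on a null set.
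\end{proof}

\begin{corollary}\label{cor:circ}
Consider $N$ concentric circles with set of radii $R\subset(0,1]$.
\begin{enumerate}
\item[(a)] They give uniqueness if $N\ge p+q$, and do not if $N<\nu$. In particular, for $p=q=d$ they give uniqueness if and only if $N\ge2d$.
\item[(b)] If no three distinct radii are in geometric progression, they give uniqueness if and only if $N\ge p+q$.
\item[(c)] If $R$ is a geometric progression, they give uniqueness if and only if $N\ge\nu$.
\item[(d)] For $p=1$, they give uniqueness if and only if $N>q$ or three distinct radii are in geometric progression.
\end{enumerate}
The same statements hold for the lines of Theorem \ref{thm:lines}.
\end{corollary}

\begin{proof}
Assume $p\le q$. If $N\ge p+q$, then $R$ is not $(p,q)$-flexible by definition. If $N<\nu$, consider $\pm\prod_j(|z|^2-r_j^2)$ as a polynomial in $|z|^2$. Its $N+1$ coefficients alternate in sign. For one choice of sign, $\lfloor(N+1)/2\rfloor\le p$ of them are positive and $\lceil(N+1)/2\rceil\le q$ are negative. It then equals $\|f\|^2-\|g\|^2$ for maps $f$ and $g$ with monomial components. This proves (a).

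Under the hypothesis of (b), condition \eqref{eq:flex} only asks that $[v_i,v_i]=0$. Such vectors span $\C^{p,q}$, because they include the sums and differences of a positive and a negative standard basis vector. So $R$ is $(p,q)$-flexible whenever $N<p+q$, which proves (b).

Finally, let $R$ contain a geometric progression $\rho_0<\dots<\rho_{2p}$. If $R$ were $(p,q)$-flexible, the vectors attached to $\rho_0,\rho_2,\dots,\rho_{2p}$ would span a space of dimension $p+1$ on which the form vanishes. This space would meet $\{0\}\times\C^q$ nontrivially, and there the form is negative definite. So $R$ is not $(p,q)$-flexible. Together with (a) this gives (c), and together with (b) it gives (d).
\end{proof}

The last argument is an instance of a known obstruction, coming from finite sets of points on which a polarized Hermitian polynomial vanishes. See the Hermitian complexity of D'Angelo and Putinar \cite{DP} and the diamond ideals of Putinar and Scheiderer \cite{PS}. Corollary \ref{cor:circ}(d) shows that for $p=1$ and concentric circles nothing else, apart from the count $N>q$, can force uniqueness.

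We end with two remarks. If $r_N<1$, Theorem \ref{thm:circ}(a) holds for all holomorphic maps on $\D$, since a dilation makes them bounded and flexibility does not change when $R$ is scaled. By composition with an automorphism of $\D$, the theorem also applies to hyperbolic circles with any common center.

\end{document}
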